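# The Cost of Teaching DNF Formulas to Label-Monotone Learners

Claude

*Autonomous unpublished manuscript*

Mathias showed that an $m$-term DNF formula on $n$ variables can be taught interactively with $O((m+\ell)^2)$ equivalence queries when an adversary adds $\ell$ correctly labeled examples. We determine how far this bound can be improved for *label-monotone* learners, whose output can only grow when a positive example is added and only shrink when a negative one is added. When $\ell$ is known, and up to factors polynomial in $n$ and $m$, the best exponent of $\ell$ for these learners is $\gamma=0.7729\ldots$, the positive fixed point of the binary entropy function. The lower bound is unconditional. The upper bound uses a polynomial-size table shared in advance. Batch teaching sets for the same learners have optimal size $2^{(\gamma+o(1))n}$ when $m=n^2$. When $\ell$ is unknown, the exponent 2 is optimal if negative examples are used only to delete terms, but another explicit label-monotone learner needs just $O(m(m+\ell))$ queries. Finally, any batch learner for DNF with polynomial-size teaching sets must violate label-monotonicity $2^{\Omega(\sqrt n)}$ times at one instance along one chain of samples.

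## 1. INTRODUCTION

A teacher who knows a DNF formula can convey each term by two opposite corners of its subcube. Mathias [11, Theorem 6] built an interactive protocol on this observation. The learner forms a term from every pair of positive examples, and negative counterexamples remove the wrong terms. If an adversary adds $\ell$ correctly labeled examples, the protocol uses $O((m+\ell)^2)$ queries. Mathias left open whether the interaction is necessary. He also reported being unable to move his second protocol, based on Bshouty's monotone theory [2], to the batch model of Goldman and Mathias [4].

The ideas behind both protocols take labels at face value. A positive example is evidence for a larger concept, and a negative example is evidence for a smaller one. We call learners with this property *label-monotone*. Some restriction of this kind is needed for an information-theoretic lower bound. An unrestricted learner can be taught DNF with one batch of $O(mn)$ examples, namely the lexicographically first counterexamples to the hypotheses of the halving algorithm [4, 9].

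Let $H$ be the binary entropy function, and let $\gamma=0.7729\ldots$ be the positive solution of $H(\gamma)=\gamma$. Our results are as follows.

1. **The optimal exponent.** For every $\varepsilon>0$ and $\ell\le 2^n$, a label-monotone learner needs $\Omega(\ell^{\gamma-\varepsilon})$ examples from the teacher, already for formulas with $O(n)$ terms (Theorem 1). If $m$ and $\ell$ are known and a table is shared in advance, then $O(nm\ell^\gamma+(nm)^5)$ equivalence queries suffice (Theorem 2).

2. **Interaction is necessary for these learners.** Their optimal batch teaching sets for $n^2$-term formulas have size $2^{(\gamma+o(1))n}$ (Theorem 3). Exponential size is required even at monotone dimension one (Corollary 1).

3. **An unknown number of additions.** Suppose that a label-monotone learner uses negative examples only to delete terms, and can be taught a term with polynomially many examples when nothing is added. Then the exponent 2 cannot be lowered (Theorem 4). If negative examples may also raise a voting threshold, then $O(m(m+\ell))$ queries suffice, with only $m$ known (Theorem 5).

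4. **A few violations do not help.** Any batch learner with polynomial-size teaching sets must change one prediction against the evidence $2^{\Omega(\sqrt n)}$ times along some chain of samples (Theorem 6).

The lower bounds place no limit on computation, query types, hypothesis representation or prior agreement between teacher and learner. We do not settle whether an arbitrary polynomial-time learner can be taught DNF in a batch.

Sections 2 and 3 give background and definitions. Section 4 proves the main lower bound and Section 5 matches it. Section 6 treats unknown $\ell$, Section 7 relaxes label-monotonicity, and Section 8 lists open problems.

## 2. PREVIOUS WORK

Goldman and Mathias [4] required a learner to succeed on every correctly labeled superset of its teaching set. Mathias [11] combined this adversary with Angluin's query model [1]. The pairing of examples, and the queries that let the teacher supply any unseen positive example, are taken from [11]. Kirkpatrick, Simon, and Zilles [7] characterized optimal batch teaching for unrestricted learners. Lee, Servedio, and Wan [8] studied the average cost of teaching DNF to a consistent learner. Salzberg *et al.* [13] studied teaching the nearest-neighbor rule, which is one label-monotone learner.

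Two combinatorial ingredients come from earlier work. First, the subcubes of a given dimension through a fixed point each have a private vertex on a Hamming sphere. This is the basic example in the study of irredundant families of subcubes by Aharoni and Holzman, Meshulam [12], and Ellis [3]. Aharoni and Holzman also bounded such families by linear independence (see [3]). Second, the dimension estimate inside our Lemma 4 is a convenient weak form of known bounds on the generalized Hamming weights of Reed–Muller codes [14], or equivalently on Hilbert functions [5, 6]. We include a short proof of it.

## 3. PRELIMINARIES

Logarithms are base 2. We identify a Boolean function on $\{0,1\}^n$ with its set of positive instances. A *term* is thus one of the $3^n$ nonempty subcubes, and $\mathrm{term}(v,w)$ is the smallest term containing $v$ and $w$. The class $\mathrm{DNF}_{n,m}$ consists of the unions of at most $m$ terms.

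A *sample* is a pair $S=(S^+,S^-)$ of disjoint sets of instances. It is a sample *of* $f$ if $S^+\subseteq f$ and $S^-\cap f=\varnothing$. Write $S\preceq S'$ if $S^+\subseteq S'^+$ and $S^-\supseteq S'^-$. A *rule* $h$ assigns a Boolean function $h_S$ to each sample. The rule is *label-monotone* if
$$S\preceq S'\quad\Longrightarrow\quad h_S\subseteq h_{S'}.$$
A *deletion rule* has the form
$$h_S=\bigcup\{R\in\Phi(S^+): R\cap S^-=\varnothing\},$$
where $\Phi(P)$ is any family of sets of instances and $P\subseteq P'$ implies $\Phi(P)\subseteq\Phi(P')$. Every deletion rule is label-monotone.

The *pairing rule* takes $\Phi(P)=\{\mathrm{term}(v,w):v,w\in P\}$. It is the order-independent form of the learner in [11, Fig. 3]. (That learner does not retest new terms against old negative examples, and it stops forming terms once the target is covered.)

In a *batch* session the teacher chooses a sample of the target and the adversary enlarges it. In an *interactive* session the learner asks queries. An equivalence query is answered by one counterexample or by "yes." The adversary may add correctly labeled examples at the outset and to any answer other than such a "yes." In [11] additions may accompany any answer. This difference is minor: our learners can ignore examples that come with a "yes," and our lower bounds use just one addition, at the start.

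The *cost* of a session is the number of examples in the teacher's batch, or in its answers to the learner's own queries. All other examples count as *additions*, including answers to queries inserted by the adversary. We let $\ell$ bound their total number, as in the analysis of DNF in [11]. For membership and equivalence queries, a lower bound on cost is also a lower bound on the number of queries.

A learner *follows* $h$ if its output is equivalent to $h_S$, where $S$ contains all the examples it has received. It is label-monotone if it follows a label-monotone rule. As in [11], the output must be correct for every outcome of any random choices. Costs are worst-case.

Our lower bounds use only the following property of a session.

LEMMA 1. *Suppose a learner following $h$ can be taught $f$ at cost $q$ against $\ell$ additions, in either model. Then each sample $F$ of $f$ with at most $\ell$ examples extends, by at most $q$ examples, to a sample $S$ of $f$ with $h_S=f$.*

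*Proof.* Let the adversary add $F$ at its first opportunity and nothing afterwards. Take the final sample of any resulting session. ∎

## 4. THE LOWER BOUND

### 4.1. *Tangent Pairs*

We look for a term that touches the negative region of another formula in one point. The point should be hard to guess from either object alone.

LEMMA 2. *Let $Z$ be a set of at most $\ell$ instances. Suppose there is a random triple $(t,U,x)$ such that*

1. *$t,U\subseteq Z$, $|t|=a$, $|U|=b$, and $t\cap U=\{x\}$;*
2. *both $t$ and the complement $\overline U=\{0,1\}^n\setminus U$ belong to a class $\mathscr C$;*
3. *given $t$, the point $x$ is uniform in $t$, and given $U$, it is uniform in $U$.*

*Then teaching $\mathscr C$ to a label-monotone learner against $\ell$ additions costs at least $\min(a,b)/2$.*

*Proof.* Suppose the cost is $q<\min(a,b)/2$. For each possible $t$, apply Lemma 1 to the target $t$ and the negative examples $Z\setminus t$. This gives a sample $S_t$ with $|S_t^+|\le q$. For each possible $U$, apply it to the target $\overline U$ and the positive examples $Z\setminus U$. This gives a sample $S_U$ with $|S_U^-|\le q$.

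The probability that $x\in S_t^+\cup S_U^-$ is at most $q/a+q/b<1$. Fix a triple for which this does not happen. Then
$$S_t^+\subseteq t\setminus\{x\}\subseteq Z\setminus U\subseteq S_U^+,\qquad S_U^-\subseteq U\setminus\{x\}\subseteq Z\setminus t\subseteq S_t^-.$$
Hence $S_t\preceq S_U$, and so $t=h_{S_t}\subseteq h_{S_U}=\overline U$. This contradicts $x\in t\cap U$. ∎

THEOREM 1. *For every $\varepsilon>0$ there is a constant $c$ such that the following holds. If $m\ge cn$ and $1\le\ell\le2^n$, then teaching $\mathrm{DNF}_{n,m}$ to a label-monotone learner against $\ell$ additions costs at least $\ell^{\gamma-\varepsilon}/c$. This is true in both models, even if teacher and learner know $\ell$.*

*Proof.* Assume $\varepsilon<\gamma$. Since $H(\gamma)=\gamma$, we can choose $B$ so that $d=\lceil\gamma B\rceil$ satisfies $\binom Bd\ge2^{(\gamma-\varepsilon)B}$. Let $k=\lfloor(\log\ell)/B\rfloor$, and divide the first $kB$ coordinates into $k$ blocks of length $B$. Let $Z$ consist of the instances that are zero outside these blocks. Then $|Z|\le\ell$.

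Let $E\subseteq Z$ consist of the vectors with exactly $d$ ones in each block. Choose $z\in Z$ and $e\in E$ uniformly and independently, and put
$$x=z\oplus e,\qquad t=\mathrm{term}(z,x),\qquad U=z\oplus E.$$
Any point of $t$ other than $x$ differs from $z$ in fewer than $d$ places in some block. Thus $t\cap U=\{x\}$. Given $z$, the point $x$ is uniform in $U$, so it is also uniform given $U$. The term $t$ reveals only $e$ and the coordinates of $z$ where $e$ is zero. So $x$ is uniform in $t$ given $t$.

An instance lies outside $U$ exactly when it has a forbidden pattern in some block or a one outside the blocks. Hence $\overline U$ has at most $k2^B+n\le2^{B+1}n$ terms. Both $|t|=2^{dk}$ and $|U|=\binom Bd^k$ are at least $2^{(\gamma-\varepsilon)Bk}\ge\ell^{\gamma-\varepsilon}/2^B$. Lemma 2 gives the result with $c=2^{B+1}$. ∎

### 4.2. *Consequences for the Monotone Theory*

The direct way to apply the monotone theory to a fixed sample is to treat every negative example as a basis element. The resulting rule accepts $z$ if $\mathrm{term}(a,z)$ contains a positive example for every $a\in S^-$. This rule is label-monotone. Mathias [11, Section 5] observed that an added negative example can derail such a learner. No label-monotone rule repairs this, because a single term or clause has at most $n$ terms in DNF and a one-point monotone basis.

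COROLLARY 1. *Let $1\le\ell\le2^n$. Teaching the class of all terms and all clauses to a label-monotone learner against $\ell$ additions costs at least $\sqrt\ell/4$. In particular, with unlimited additions some batch teaching set has size at least $2^{n/2}/4$.*

*Proof.* Let $k=\lfloor(\log\ell)/2\rfloor$, and let $Z$ consist of the instances that are zero outside the first $2k$ coordinates. Choose $x\in Z$ uniformly. Obtain $t$ from $x$ by freeing the first $k$ coordinates, and obtain $U$ by freeing the next $k$. Then $\overline U$ is a clause, and Lemma 2 applies with $a=b=2^k$. ∎

## 5. MATCHING THE LOWER BOUND

### 5.1. *The Teacher/Learner Pair*

Fix $n$, $m$ and $\ell$. Let $K=2^r$ be the least power of two that is at least $\max\{(4\ell)^\gamma,(56nm)^4\}$, and set
$$W=K^{1/\gamma},\qquad \eta=\frac{W}{4K^2},\qquad s=12nK.$$
Since $5/4<1/\gamma<2$, we have $\eta<1$ and
$$\ell\le W/4,\qquad 14nmK\le W/4.\tag{1}$$

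Call a term *large* if its dimension is at least $r$, and *small* otherwise. We give each term $t$ a *certificate* $C(t)\subseteq t$. A small term is its own certificate. The certificate of a large term consists of its minimum point, its maximum point, and $s$ independent uniform points of the term. In both cases $|C(t)|\le14nK$.

We need only that the certificates of any $K$ distinct large terms are independent. To arrange this, choose a random polynomial of degree less than $K$ over $\mathrm{GF}(2^{sn})$ and evaluate it at a field element that names $t$. Cut the value into $s$ strings of length $n$, and overwrite in each string the coordinates that $t$ fixes. The polynomial and a description of the field form the shared *table*. It has size polynomial in $n,m,\ell$, and the adversary may know it.

Let $h$ be the deletion rule with $\Phi(P)=\{t:C(t)\subseteq P\}$. Every term in $\Phi(P)$ is spanned by two points of $P$, so $h_S$ can be written as a DNF formula in polynomial time. Let $h_c$ be the DNF formula that accepts exactly the positive examples seen so far.

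> **Learner.**
> 1. Ask $14nmK$ equivalence queries with the current $h_c$.
> 2. Ask equivalence queries with the current $h_S$ until one is answered "yes." Output $h_S$.
>
> **Teacher**, for the target $f=t_1\vee\cdots\vee t_m$.
> 1. If some point of $\bigcup_i C(t_i)$ is a counterexample, return such a point.
> 2. Otherwise return any counterexample, or "yes" if there is none.

The teacher keeps no state, so queries inserted by the adversary do not affect it.

### 5.2. *Analysis*

THEOREM 2. *For all $n,m,\ell$ there is a table with which this pair teaches every target in $\mathrm{DNF}_{n,m}$, against $\ell$ additions, using $O(nm\ell^\gamma+(nm)^5)$ equivalence queries. The learner is label-monotone and all its hypotheses are DNF formulas. Given the table, it is deterministic and runs in time polynomial in $n,m,\ell$.*

Say that a term $t$ is *dense* in $P$ if $|t\setminus P|\le\eta|t|$. The first lemma limits the wrong terms that are not dense in the positive examples. The second will limit the work of deleting the dense ones.

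LEMMA 3. *With probability greater than $1/2$, the table has the following property. For every set $P$ of at most $W$ instances, fewer than $K$ large terms in $\Phi(P)$ fail to be dense in $P$.*

*Proof.* There are at most $(2^n+1)^W\le3^{nW}$ choices of $P$, and at most $3^{nK}\le3^{nW}$ choices of $K$ distinct large terms. If none of these terms is dense in $P$, then all their certificates lie in $P$ with probability at most $(1-\eta)^{sK}\le e^{-3nW}$. The total failure probability is at most $(9/e^3)^{nW}<1/2$. ∎

LEMMA 4. *Let $r\ge1$ and $N=2^r$. Let $V_1,\dots,V_N$ be $r$-dimensional affine subspaces of $\mathbb F_2^n$. Suppose there are points $x_i\in V_i$ with $x_i\notin V_j$ whenever $i<j$. Then $|V_1\cup\cdots\cup V_N|\ge2^{r/\gamma}$.*

*Proof.* For $A\subseteq\mathbb F_2^n$, let $D_j(A)$ be the space of functions $g:\mathbb F_2^n\to\mathbb F_2$ that vanish outside $A$ and satisfy $\sum_z g(z)Q(z)=0$ for every polynomial $Q$ of degree less than $j$. For $j=0$ only the support is constrained. Put $\lambda=\gamma/(1-\gamma)$ and $p=\log(1+\lambda)>1$. We claim that
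$$\dim D_j(A)\le |A|^p/\lambda^j.\tag{2}$$

We use induction on $n$. If $j=0$, the dimension is $|A|\le|A|^p$. If $n=0$ and $j\ge1$, it is zero. Otherwise, split $A$ into $A_0,A_1\subseteq\mathbb F_2^{n-1}$ according to the last coordinate, and split $g$ into $g_0,g_1$ likewise.

The linear map $g\mapsto g_0+g_1$ sends $D_j(A)$ into $D_j(A_0\cup A_1)$. If $g$ is in its kernel, then $g_0=g_1$. Testing against the polynomials $z_nQ$ then shows that $g_1\in D_{j-1}(A_0\cap A_1)$. With $\alpha=|A_0\cup A_1|$ and $\beta=|A_0\cap A_1|$, induction gives
$$\dim D_j(A)\le(\alpha^p+\lambda\beta^p)/\lambda^j.$$
The quantity $(\alpha+\beta)^p-\alpha^p$ is nondecreasing in $\alpha$ and equals $\lambda\beta^p$ at $\alpha=\beta$. Since $\alpha\ge\beta$ and $\alpha+\beta=|A|$, this proves (2).

Now let $A=\bigcup_iV_i$. A polynomial of degree less than $r$ sums to zero over any $r$-dimensional affine subspace, so the indicator of each $V_i$ lies in $D_r(A)$. These indicators are linearly independent, since a nonempty sum of them is nonzero at $x_i$ for the least index $i$ that it uses. By (2), $|A|^p\ge(2\lambda)^r$. Finally,
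$$\gamma\log(2\lambda)=\gamma-H(\gamma)-\log(1-\gamma)=p,$$
and so $|A|\ge2^{r/\gamma}$. ∎

*Proof of Theorem 2.* Fix a table as in Lemma 3. While some point of $\bigcup_iC(t_i)$ is unseen, each query with $h_c$ supplies one. From the end of step 1 onward, therefore, $h_S\supseteq f$ and all counterexamples are negative. Each of them is new, so the session ends, and its output is correct. By (1), the final set $P$ of positive examples has size at most $W/2$.

Let $x_1,x_2,\dots$ be the teacher's negative counterexamples. Let $R_i$ be a term containing $x_i$ in the hypothesis that $x_i$ refutes. Then $x_i\notin R_j$ for $i<j$, so the $R_i$ are distinct. All of them belong to $\Phi(P)$. All are large, because a small term in $\Phi(P)$ contains only positive instances. By Lemma 3, fewer than $K$ of them fail to be dense in $P$.

Suppose that $K$ of them are dense. For each such $R_i$, choose a uniformly random $r$-dimensional affine subspace of $R_i$ through $x_i$. Any other point of $R_i$ lies in it with probability $(K-1)/(|R_i|-1)\le K/|R_i|$. Hence some choice $V_i$ satisfies $|V_i\setminus P|\le1+\eta K$. The union of these $K$ subspaces has size at most
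$$|P|+K+\eta K^2\le W/2+K+W/4<W,$$
which contradicts Lemma 4.

There are thus fewer than $2K$ negative counterexamples, and at most $16nmK$ queries in all. ∎

### 5.3. *The Batch Model*

With unlimited additions, the optimal exponent is attained without a table.

THEOREM 3. *There is an explicit deletion rule, computable in polynomial time, for which every target in $\mathrm{DNF}_{n,m}$ has a batch teaching set of size at most $2(m+1)2^{\gamma n}$ against unlimited additions. For $m=n^2$, the optimal size over all label-monotone learners is $2^{(\gamma+o(1))n}$.*

*Proof.* Use the rule of Section 5.1 with $r=\lfloor\gamma n\rfloor+1$, but let the certificate of a large term consist of its minimum and maximum points only. The teacher includes the certificates of the target's terms, which contain at most $m2^r$ points.

The teacher then chooses negative examples greedily. While some large term contains a negative instance but no chosen example, it picks a negative instance $x_i$ in that term. Let $V_i$ be an $r$-dimensional subcube of that term through $x_i$. Since $2^{r/\gamma}>2^n$, Lemma 4 shows that the process takes fewer than $2^r$ steps.

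On any correctly labeled superset, the rule keeps all the target's terms. It adopts no wrong small term and deletes every wrong large term. This proves the upper bound. The lower bound is Theorem 1 with $\ell=2^n$. ∎

Compare the pairing rule, which can be taught interactively with $O((m+\ell)^2)$ queries for every $\ell$. For label-monotone learners, DNF thus separates the guarantee of [11, Theorem 6] from batch teachability, with no complexity assumption.

## 6. AN UNKNOWN NUMBER OF ADDITIONS

The certificates of Section 5.1 are large even if the adversary adds nothing. A learner that does not know $\ell$ must accept short certificates if its cost is to be polynomial in $n,m,\ell$ for every $\ell$.

### 6.1. *Deletion Rules Need Nearly Quadratic Cost*

The square in Mathias's bound appears to come from using only two examples per term. In fact, polynomially many examples per term give the same exponent. Most points of a subcube lie about halfway between a random corner and its opposite, and these middle points are shared by many subcubes.

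THEOREM 4. *For every $\varepsilon>0$ there is a constant $c$ such that the following holds. Let $h$ be a deletion rule with which every single term can be taught at cost $q_0\ge2$ when nothing is added. If $m\ge cn$ and $q_0^{\,c}\le\ell\le2^{n/c}$, then teaching $\mathrm{DNF}_{n,m}$ to a learner following $h$ against $\ell$ additions costs at least $\ell^{2-\varepsilon}/c$.*

*Proof.* Assume $\varepsilon<1$. Choose $\delta\in(0,1/2)$ with $(1/2+\delta)(2-\varepsilon)<1$. Then choose an integer $B\ge2$ so large that $b=2B^{1/2+\delta}$ satisfies $b^{2-\varepsilon}\le B$. Let $k=\lfloor\log\ell/\log b\rfloor$. For large enough $c$, the assumptions on $\ell$ give $kB\le n$ and $q_0e^{-2\delta^2k}\le1/2$.

Take $k$ disjoint blocks of $B$ coordinates, and let $Z$ consist of the instances that are zero outside them. Let $E\subseteq Z$ consist of the $B^k$ vectors with exactly one 1 in each block. Let $E'\subseteq Z$ consist of those with at most one 1 in each block and weight at most $(1/2+\delta)k$. Then $E'\cap E=\varnothing$ and
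$$|E'|\le2^kB^{(1/2+\delta)k}=b^k\le\ell.$$
For $z\in Z$, let $f_z$ be the complement of $z\oplus E$. It has at most $k\bigl(\binom B2+1\bigr)+n\le(B+1)n$ terms, and all points of $z\oplus E'$ are positive.

For each term $t$, Lemma 1 gives a sample $T_t$ of $t$ with at most $q_0$ examples and $h_{T_t}=t$. Fix $e\in E$, choose $z\in Z$ uniformly, and let $t=\mathrm{term}(z,z\oplus e)$. Given $t$, the point $z$ is uniform in $t$. Its distance from each point of $T_t^+$ is therefore binomial with parameters $k$ and $1/2$. By Hoeffding's inequality,
$$T_t^+\subseteq z\oplus E'\tag{3}$$
with probability at least $1-q_0e^{-2\delta^2k}\ge1/2$. Fix a $z$ for which (3) holds for at least half of all $e\in E$.

Apply Lemma 1 to the target $f_z$ and the positive examples $z\oplus E'$, obtaining $S$. Consider an $e$ satisfying (3), and put $x=z\oplus e$. Since $h_{T_t}=t$, there is an $R\in\Phi(T_t^+)$ with $x\in R\subseteq t$. By (3), $R\in\Phi(S^+)$. As $h_S$ rejects $x$, the set $R$ must meet $S^-$. The only negative instance of $f_z$ in $t$ is $x$, so $x\in S^-$.

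All negative examples came from the teacher. The cost is therefore at least $B^k/2\ge(\ell/b)^{2-\varepsilon}/2$. ∎

### 6.2. *A Linear Bound by Voting*

To get past Theorem 4, we let negative examples make the learner more cautious about all terms. Each ordered pair $(v,w)\in S^+\times S^+$ casts one *vote* for $\mathrm{term}(v,w)$. A term $t$ gets at most $|t|$ votes, with equality exactly when $t\subseteq S^+$. Put
$$\tau(S)=1+\left\lfloor\frac{|S^-|}{11m^2}\right\rfloor.$$
The *voting rule* lets $h_S$ be the union of the terms $t$ that avoid $S^-$ and have at least $\min(|t|,\tau(S))$ votes. It is label-monotone, is computable in polynomial time, and does not depend on $\ell$.

THEOREM 5. *A deterministic polynomial-time learner that knows $m$ and follows the voting rule can be taught $\mathrm{DNF}_{n,m}$ with $O(m(m+\ell))$ equivalence queries against $\ell$ additions, for every $\ell$. All its hypotheses are DNF formulas.*

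*Proof.* The teacher lists the points of each target term in opposite pairs and merges these lists in round-robin order. It answers a query with the first counterexample on the merged list, and otherwise with any counterexample. The learner asks $h_c$ whenever it has asked $h_c$ fewer than $m(\tau(S)+1)$ times. Otherwise it asks $h_S$, and stops if the answer is "yes."

Whenever $h_S$ is asked, the first $m(\tau+1)$ entries of the merged list have been seen. Each target term $t$ then has at least $\min(|t|,\tau)$ votes, so $h_S\supseteq f$. Thus the teacher's positive examples answer $h_c$, and its negative examples answer $h_S$. Each of its negative examples is new.

Let $\kappa=\max(1,\lceil\ell/m\rceil)$. We claim that $\tau<2\kappa$ throughout. Otherwise, consider the first moment at which $|S^-|\ge11m^2(2\kappa-1)$. At most $2m\kappa$ queries with $h_c$ have been asked, so $|S^+|\le3m\kappa$. The negative examples have three sources.

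- The teacher supplied at most $11m^2(\kappa-1)$ of them for queries asked with $\tau<\kappa$.
- Each one it supplied for a query asked with $\tau\ge\kappa$ permanently deleted a term with at least $\kappa$ votes. There are at most $|S^+|^2/\kappa\le9m^2\kappa$ such terms.
- The adversary supplied at most $m\kappa$.

The total is less than $11m^2(2\kappa-1)$, a contradiction. Hence the learner asks at most $2m\kappa+22m^2\kappa+1$ queries. ∎

## 7. LEARNERS THAT ARE NOT LABEL-MONOTONE

One might hope to obtain small teaching sets by allowing a few exceptions to label-monotonicity. Let $h$ be any rule. A *reversal* at $x$ along a chain $S_1\preceq S_2\preceq\cdots$ is an index $i$ with $x\in h_{S_i}$ and $x\notin h_{S_{i+1}}$. The label-monotone rules are exactly those with no reversals.

THEOREM 6. *Let $n=4k^2$. Suppose a learner following an arbitrary rule $h$ can be taught $\mathrm{DNF}_{n,5n}$ at cost $q\le2^{k-3}$ against unlimited additions, in either model. Then $h$ has at least $2^k/(8k)-2$ reversals at one instance along one chain of samples of formulas in the class.*

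*Proof.* Consider pairs $(u,y)$, where $u\in\{0,1\}^k$ and $y$ is an integer with $k$ digits in base $2^k$. Let $p=(i,j)$ index bit $j$ of digit $i$. Encode $(u,y)$ by the $4k^2$ variables
$$v_{p,b,e}=[\,u_i=b\text{ and }y_p=e\,],\qquad b,e\in\{0,1\}.$$
The strings that are not encodings form a union of at most $15k^2$ terms. For each $p$, seven terms detect that the four variables do not contain exactly one 1. Eight more detect a disagreement about $u_i$ with the next position in the same digit.

Let $\varphi=(\varphi_{i,b})$ be an array of $2k$ digits, and let $\varphi(u)$ be the integer with digits $\varphi_{1,u_1},\dots,\varphi_{k,u_k}$. For $\theta\in\{0,1\}$, let $f_{\varphi,\theta}$ accept every string that is not an encoding, and accept $(u,y)$ if $y<\varphi(u)+\theta$.

Write $\varphi_{p,b}$ for bit $j$ of $\varphi_{i,b}$. On an encoding, $y$ and $\varphi(u)$ agree at position $p$ exactly when $v_{p,b,1-\varphi_{p,b}}=0$ for both $b$. This condition is a term. Also, $y<\varphi(u)$ exactly when there are $p$ and $b$ such that $\varphi_{p,b}=1$, $v_{p,b,0}=1$, and all more significant bits agree. So $f_{\varphi,\theta}$ has at most $15k^2+2k^2+1\le5n$ terms.

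Call $\{(u,\varphi(u)):u\in\{0,1\}^k\}$ the *boundary* of $\varphi$. The functions $f_{\varphi,0}$ and $f_{\varphi,1}$ differ exactly there. Lemma 1 gives a sample $S_{\varphi,\theta}$ of $f_{\varphi,\theta}$ on which $h$ is correct. It contains every instance off the boundary and at most $q$ instances on it. Clearly $S_{\varphi,0}\preceq S_{\varphi,1}$.

We now move the boundary upward while holding one random point of it fixed. Let $J=\lfloor2^k/(4k)\rfloor$. Choose $u^*\in\{0,1\}^k$ and $A_{i,b}\in\{0,\dots,2^k-J-1\}$ uniformly and independently. For $1\le a\le J$, put
$$\varphi^a_{i,b}=A_{i,b}+a\cdot[\,b\ne u_i^*\,].$$
The point $x=(u^*,\varphi^a(u^*))$ does not depend on $a$. For every $u\ne u^*$, the value $\varphi^a(u)$ strictly increases with $a$. Therefore
$$f_{\varphi^a,1}\setminus\{x\}\subseteq f_{\varphi^{a'},0}\qquad(a<a').\tag{4}$$

Call $a$ *good* if $x$ occurs in neither $S_{\varphi^a,0}$ nor $S_{\varphi^a,1}$. For fixed $a$, the pair $(\varphi^a,u^*)$ takes any given value with probability at most
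$$2^{-k}(2^k-J)^{-2k}\le2\cdot2^{-k}\,2^{-2k^2},$$
since $(1-1/(4k))^{2k}\ge1/2$. There are $2^{2k^2}$ arrays, and for each of them at most $2q$ boundary points occur in its two samples. Hence $a$ fails to be good with probability at most $4q/2^k\le1/2$. Fix an outcome with at least $J/2$ good indices.

Let $a<a'$ be good. The sample $S_{\varphi^{a'},0}$ contains all positive instances of its target, and $S_{\varphi^a,1}$ contains all negative instances of its target. Neither contains $x$. By (4), $S_{\varphi^a,1}\preceq S_{\varphi^{a'},0}$.

The samples for the good indices thus form a chain, along which the prediction at $x$ is $0,1,0,1,\dots$. This gives at least $J/2-1\ge2^k/(8k)-2$ reversals. ∎

The proof applies to any larger $n$ if strings with a one in an unused variable are treated as non-encodings.

A circuit over AND, OR and NOT with $g$ NOT gates falls from 1 to 0 fewer than $2^g$ times along an increasing chain of inputs [10]. Suppose that the predictions of a batch learner are computed by such circuits from the bits $[z\in S^+]$ and $[z\notin S^-]$. By Theorem 6, polynomial-size teaching sets for DNF require $\Omega(\sqrt n)$ NOT gates, whatever the size of the circuits.

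## 8. CONCLUDING REMARKS

For label-monotone learners, the optimal exponent of $\ell$ is $\gamma$ when $\ell$ is known. When $\ell$ is unknown, it is 2 for deletion rules and lies between $\gamma$ and 1 in general. Its exact value in this last case is open.

It would also be of interest to replace the table in Theorem 2 by an explicit construction, and to decide whether both quantities in Theorem 6 can be raised to $2^{\Omega(n)}$.
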